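\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\price}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}
\title{All Mean-Field Limits of Closed-Loop $\epsilon$-Nash Equilibria\\ for Partially Reversible Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines all large-population limits of closed-loop $\epsilon$-Nash equilibria, with $\epsilon\to0$, in an $N$-player game with singular controls. The game is that of partially reversible investment, with independent geometric Brownian shocks, Cobb--Douglas revenue and a spot price. Companies see their rivals' production levels with an arbitrarily short delay, but not their shocks or controls. Subgame perfection is not required. The limits, random or deterministic, are exactly the outcomes of market-consistent investment plans that satisfy two constraints: a company's continuation value is at least its liquidation value, and its sensitivity to the company's own shock lies between the resale and the purchase price of capital. Thus the gradient constraint of the mean-field game (MFG) survives in the limit, while optimality does not. For stationary two-threshold policies the criterion is explicit, and the smooth-fit equations become inequalities.
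\end{abstract}

\section{Introduction}

Since the work of Bene\v{s}, Shepp and Witsenhausen \cite{BSW}, singular control problems have been solved by combining a gradient constraint with the principle of smooth fit. Guo and Pham \cite{GP} did this for partially reversible investment, where a company buys capital at a price $p$ and resells it at $p(1-\lambda)$. Cao and Guo \cite{CG} placed that company in a market with a continuum of competitors. They solved the resulting stationary mean-field game (MFG) and showed that its solution gives an $\epsilon$-Nash equilibrium ($\epsilon$-NE) of an $N$-player game. They closed by asking the converse question: do equilibria of the $N$-player game converge to the MFG when controls may be discontinuous?

For regular controls this convergence problem, which goes back to \cite{LL,HMC}, is well understood. Open-loop equilibria are treated in \cite{Fischer,Lacker16}. Closed-loop equilibria are harder, because one player's deviation can provoke a reaction from all the others. They are treated through the master equation in \cite{CDLL}. Lacker \cite{Lacker20} proved that with bounded drifts, nondegenerate idiosyncratic noise and a finite horizon, every limit of closed-loop $\epsilon$-NEs is a weak MFG solution. Extensions and converses are in \cite{LLF,Djete}. The reason is that noise hides deviations, so they cannot be punished. With an ergodic criterion deviations are eventually detected, and Cardaliaguet and Rainer \cite{CR} obtained a folk theorem for a class of such games. See \cite{TZ} for open-loop ergodic games.

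For singular controls, the literature has concentrated on existence of MFG solutions and on the $\epsilon$-NEs that they generate \cite{FH,GX,CGL,CDGL,CDF}. Cooperative and coarse correlated solutions are studied in \cite{CF}. Closed-loop investment games with finitely many firms and a common shock are studied in \cite{BP,Steg}. To our knowledge, the set of all closed-loop limits has not been identified for a game with singular controls. Neither of the answers above applies. A company that fails to reflect its state at an agreed threshold is detected at once, while a company that invests secretly at a bounded rate is not.

\paragraph{Our work.}
We identify this set for the model of \cite{CG}, with the price determined by current production. Strategies may depend on the whole history of the rivals' production levels, with any positive delay.

Theorem \ref{thm:main} states that the outcomes of every sequence of $\epsilon_N$-NEs with $\epsilon_N\to0$ have a convergent subsequence, and it characterizes the limits. They are exactly the outcomes of plans that reproduce their own price and whose continuation value $V$, production level $X$ and noise $B$ satisfy
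\begin{equation}\label{eq:intro}
V\ \ge\ p(1-\lambda)X,\qquad p(1-\lambda)\ \le\ \frac{d\langle V,B\rangle}{d\langle X,B\rangle}\ \le\ p .
\end{equation}
No symmetry, Markov property or continuity of the equilibria is assumed, and the limit may be random. The second condition is the gradient constraint of singular control. What disappears is the requirement that the plan be optimal.

We then solve \eqref{eq:intro} for stationary two-threshold policies. The limits form an explicit two-parameter region with the solution of \cite{CG} at a corner. Their prices cover an interval that has the MFG price in its interior and extends up to the maximal price.

\paragraph{Origin of the tools.}
The first condition in \eqref{eq:intro} parallels the characterization of Nash payoffs with observed controls in \cite{BCR}, which also uses strategies with delay. The second has the form of the incentive constraints in continuous-time contracts and games \cite{DS,Sannikov}. We handle jumps by the time stretching of \cite{KM}, and random mean fields by a countable population as in \cite{KX}. Lemma \ref{lem:pivot} is a conditional version of the principle that few players can be pivotal \cite{FLP,AS}. The main work is to show that \eqref{eq:intro} holds for every limit, and that it is enough to deter all singular deviations, including those that steer the game to histories of probability zero.

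\paragraph{Outline of the paper.}
Section \ref{sec:setup} formulates the game and states the main theorem. Section \ref{sec:explicit} gives the explicit solution for threshold policies and compares it with the MFG. Section \ref{sec:proof} proves the main theorem.

\section{Problem formulation}\label{sec:setup}

\subsection{Preliminary: partially reversible investment problem}

Fix $\gamma,c,p,a_0,a_1>0$, $\alpha,\lambda\in(0,1)$, $\delta\in\R$ and $r>\max(\delta,0)$. Let $\mu_0$ be a probability measure on $(0,\infty)$ with finite second moment. A company's production level is a nonnegative process with
\[
dx_t=x_t(\delta dt+\gamma dW_t)+d\xi^+_t-d\xi^-_t,\qquad x_{0-}\sim\mu_0,
\]
where $\xi^\pm$ are adapted, nondecreasing and c\`adl\`ag, and $\xi^\pm_{0-}=0$. We use the pathwise form
\[
x_t=G_t(x_{0-}+\eta^+_t-\eta^-_t),\qquad G_t=e^{(\delta-\gamma^2/2)t+\gamma W_t},\qquad d\xi^\pm=G\,d\eta^\pm .
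\]
Under a price process $\rho_t\in[0,a_0]$, the payoff is
\[
J=\E\int_0^\infty e^{-rt}\big[c\rho_tx_t^\alpha dt-p\,d\xi_t^++p(1-\lambda)d\xi_t^-\big],
\]
with $J=-\infty$ if $\E\int e^{-rt}d\xi^+=\infty$. Integrals include a jump at time zero. Since $e^{-\delta t}G_t$ is a martingale,
\begin{equation}\label{eq:fubini}
(r-\delta)\,\E\int_0^\infty e^{-rt}G_t\eta_t^\pm dt=\E\int_0^\infty e^{-rt}d\xi^\pm_t .
\end{equation}
Eliminating $\xi^-$ gives $J=J_0+\E\Sigma_\infty$. Here $J_0=p(1-\lambda)\E x_{0-}$ is the liquidation value, and $\Sigma$ is the \emph{surplus}
\[
\Sigma_t=\int_0^te^{-rs}\big[\pi(\rho_s,x_s)ds-\lambda p\,d\xi^+_s\big],\qquad \pi(\rho,x)=c\rho x^\alpha-c_0x,
\]
with $c_0=(r-\delta)p(1-\lambda)$. Put $\bar\pi=\sup_{x\ge0}(ca_0x^\alpha-c_0x/2)$ and $R=\bar\pi/r$. Then $C_t=R(1-e^{-rt})-\Sigma_t$ is nondecreasing, and
\begin{equation}\label{eq:apriori}
\Sigma_\infty-\Sigma_t\le Re^{-rt},\qquad \int_0^t e^{-rs}\Big[\frac{c_0}{2}x_sds+\lambda p\,d\xi_s^+\Big]\le R-\Sigma_t .
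\end{equation}

A distribution $\mu$ of production levels gives the price of \cite{CG}, cut off at zero:
\[
\price(\mu)=\Big(a_0-a_1\int y^{1-\alpha}\mu(dy)\Big)^+ .
\]
Under a constant price $\rho>0$, it is optimal to reflect $x$ at two thresholds determined by smooth fit \cite{GP}. The MFG solution of \cite{CG} is the price $\rho^*$ that equals $\price$ of the stationary law of this reflected process.

\subsection{Formulation of the $N$-player game}

Company $i$ has private data $\omega^i=(x^i_{0-},U^i,W^i)$, consisting of an initial level with law $\mu_0$, a uniform variable used for randomization, and a Brownian motion. All these variables are independent.

A \emph{strategy} of company $i$ is a Borel map from $\omega^i$ and the rivals' production paths to controls $\eta^{i,\pm}$ that keep $x^i\ge0$. It must have a \emph{delay} $h>0$. This means that the controls on $[0,t]$ depend only on $U^i$, on $W^i$ on $[0,t]$, on all initial levels, and on the rivals' production paths on $[0,t-h]$. The delay is part of the strategy and may be as short as the company likes. By induction over time intervals, every profile of strategies has a unique outcome.

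Company $i$ receives the price $\rho^i_t=\price\big(\frac1{N-1}\sum_{j\ne i}\delta_{x^j_t}\big)$ and the corresponding payoff $J^i$. A profile is an \emph{$\epsilon$-NE} if no company can raise its payoff by more than $\epsilon$ by changing its own strategy.

\begin{remark}
In the $N$-player game of \cite{CG} the price depends on the limiting levels $x^j_\infty$. A company can change its limiting level at an arbitrarily small discounted cost. We therefore pose the convergence problem with current levels. For a stationary continuum of companies the two prices agree whenever they are positive.
\end{remark}

Let $(\psi_l)_{l\ge1}$ be dense in the unit ball of $C([0,\infty])$. For probability measures on $[0,\infty]$, put $d(\mu,\nu)=\sum_l2^{-l}|\int\psi_l\,d(\mu-\nu)|$. Measurable \emph{flows} $(\mu_t)_{t\ge0}$ form a Polish space under the metric $\mathbf d(\mu,\nu)=\int_0^\infty e^{-rt}d(\mu_t,\nu_t)dt$. Let $\mu^N_t=\frac1N\sum_i\delta_{x^i_t}$.

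\begin{defn}[Limit outcome]
A pair $(Q,J)$ is a limit outcome if, along a sequence $N\to\infty$, there are $\epsilon_N$-NEs with $\epsilon_N\to0$ such that $\Law(\mu^N)\to Q$ weakly and $\frac1N\sum_iJ^i\to J$.
\end{defn}

\subsection{Formulation of the limit problem}

A lump purchase in the limit may come from many small purchases, and a company can stop halfway through them. To record this, we use an operational time $u$ in which controls are continuous and calendar time $T_u$ may pause. Ordinary continuous controls correspond to $T_u=u$.

\begin{defn}[Plan]
A plan, for one company or for companies $i=1,2,\dots$, is a filtered probability space satisfying the usual conditions and carrying:
\begin{enumerate}[label=(\alph*),nosep]
\item a continuous adapted nondecreasing process $T$ with $T_0=0$ and $T_\infty=\infty$;
\item continuous local martingales $B^i$ with $B^i_0=0$ and $\langle B^i,B^j\rangle=\one_{\{i=j\}}T$;
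\item i.i.d.\ $\F_0$-measurable variables $X^i_0\sim\mu_0$, and continuous adapted nondecreasing processes $\eta^{i,\pm}$ starting at zero, such that
\[
X^i=G^i(X_0^i+\eta^{i,+}-\eta^{i,-})\ge0,\qquad G^i=e^{(\delta-\gamma^2/2)T+\gamma B^i}.
\]
\end{enumerate}
The level at calendar time $t$ is $x^i_t=X^i_{u_t}$, where $u_t=\inf\{u:T_u>t\}$.

A countable plan is \emph{consistent} with a random flow $\mu$ if $\frac1n\sum_{i\le n}\delta_{x^i}\to\mu$ in probability. A one-company plan is \emph{consistent} with a deterministic flow $\mu$ if $\Law(x_t)=\mu_t$ for a.e.\ $t$.
\end{defn}

For a plan consistent with $\mu$, define the adapted processes
\[
\Sigma^i_u=\int_0^ue^{-rT}\big[\pi(\price(\mu_T),X^i)\,dT-\lambda p\,G^id\eta^{i,+}\big],\qquad \kappa^i=\lambda p\gamma e^{-rT}X^i .
\]
The payoff of company $i$ is $J_0+\E\Sigma^i_\infty$.

\begin{defn}[Sustainable plan]
A consistent plan is sustainable if, for each $i$, $\Sigma^i_\infty$ is integrable and $S^i_u=\E[\Sigma^i_\infty-\Sigma^i_u\mid\F_u]$ satisfies
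\begin{align}
&S^i\ge0,\tag{P}\label{P}\\
&d\langle S^i,B^i\rangle=\theta^i\kappa^i\,dT\quad\text{for a predictable }\theta^i\text{ with values in }[0,1].\tag{I}\label{I}
\end{align}
\end{defn}

With $V=p(1-\lambda)X+e^{rT}S$, the participation constraint \eqref{P} and the incentive constraint \eqref{I} are the two conditions in \eqref{eq:intro}. Under \eqref{P} we have $0\le S\le Re^{-rT}$, and $C=R(1-e^{-rT})-\Sigma$ satisfies $\E[C_\infty-C_u\mid\F_u]\le R$. Hence
\begin{equation}\label{eq:energy}
\E C_\infty^2=2\,\E\int_0^\infty(C_\infty-C_u)\,dC_u\le2R^2 .
\end{equation}
So $\Sigma+S$ is a square-integrable martingale, and the bracket in \eqref{I} is well defined.

\begin{thm}\label{thm:main}
In the game above, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every sequence of $\epsilon_N$-NEs with $N\to\infty$ and $\epsilon_N\to0$ has a subsequence along which $\Law(\mu^N)$ and the average payoff converge.
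\item $(Q,J)$ is a limit outcome if and only if there is a sustainable countable plan, consistent with a flow of law $Q$, in which every company has payoff $J$.
\item For a deterministic flow $\mu$, the pair $(\delta_\mu,J)$ is a limit outcome if and only if there is a sustainable one-company plan, consistent with $\mu$, with payoff $J$.
\end{enumerate}
Every limit outcome is attained along the full sequence $N\to\infty$.
\end{thm}

The proof is in Section \ref{sec:proof}. Two sustainable countable plans can be mixed by an $\F_0$-measurable coin, so the set of limit outcomes is convex.

\section{Explicit solution for threshold policies}\label{sec:explicit}

\subsection{Solution to the constraints}

Fix $0<x_b<x_s$ and put $y=x_s/x_b$. Reflection in the \emph{band} $[x_b,x_s]$ has a stationary law $\nu$ with density proportional to $x^{2\delta/\gamma^2-2}$. In this section we take $\mu_0=\nu$ and assume $\rho=\price(\nu)>0$. The value $v$ of the reflection policy solves
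\begin{equation}\label{eq:ode}
\tfrac12\gamma^2x^2v''+\delta xv'-rv+c\rho x^\alpha=0,\qquad v'(x_b)=p,\qquad v'(x_s)=p(1-\lambda).
\end{equation}
Call the band \emph{attainable} if the constant flow $\nu$, with the payoff $\int v\,d\nu$, is a limit outcome.

Let $m_-<0$ and $m_+>1$ be the roots of $\frac12\gamma^2m(m-1)+\delta m=r$. For $a\in\{\alpha,1\}$ and $z>0$, put
\[
D_a(z)=\frac{(a-m_-)z^{m_+}+(m_+-a)z^{m_-}}{m_+-m_-}-z^a,\qquad \ell(z)=\frac{z^{m_+}-z^{m_-}}{m_+-m_-}.
\]
By convexity, $D_a(z)>0$ for $z\ne1$. Define also
\begin{gather*}
c_1=\frac{2c\alpha}{p\gamma^2(m_+-\alpha)(\alpha-m_-)},\qquad \chi=c_1\rho x_b^{\alpha-1},\\
\chi_+(y)=\frac{D_1(y)+\lambda y}{D_\alpha(y)},\qquad \chi_-(y)=y^{1-\alpha}\,\frac{(1-\lambda)D_1(1/y)-\lambda/y}{D_\alpha(1/y)} .
\end{gather*}

\begin{thm}\label{thm:band}
The band is attainable if and only if
\begin{equation}\label{eq:fit}
v''(x_b)\le0,\qquad v''(x_s)\le0,\qquad v(x_b)\ge p(1-\lambda)x_b .
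\end{equation}
The first two inequalities are equivalent to $\chi_-(y)\le\chi\le\chi_+(y)$. The third is equivalent to
\[
\frac{(m_+-\alpha)(\alpha-m_-)}{\alpha}\,\chi-\frac{D_\alpha(y)}{\ell(y)}\big(\chi_+(y)-\chi\big)\ \ge\ \frac{2(r(1-\lambda)-\delta)}{\gamma^2}.
\]
\end{thm}

\begin{proof}
\emph{Step 1. The outcome determines the policy.} Take a one-company plan with marginals $\nu$ and payoff $\int v\,d\nu$. Reflection is one such plan. The marginals and the payoff determine $\E\int e^{-rT}G\,d\eta^+$.

Choose $\varphi\in C^2$ with $\varphi'=1$ on $[0,x_b]$, $\varphi'=0$ on $[x_s,\infty)$, and $0<\varphi'<1$ in between. By It\^o's formula, $\E\int e^{-rT}\varphi'(X)G\,(d\eta^+-d\eta^-)$ depends only on $\nu$. For reflection it equals $\E\int e^{-rT}G\,d\eta^+$. Therefore, for the given plan,
\[
\E\int_0^\infty e^{-rT}G\big[(1-\varphi'(X))\,d\eta^++\varphi'(X)\,d\eta^-\big]=0 .
\]
So the plan buys only when $X\le x_b$ and sells only when $X\ge x_s$. An excursion outside the band would take no calendar time. During it $G$ would be constant and $X$ could move only toward the band. Hence there is no such excursion.

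\emph{Step 2. The constraints.} It\^o's formula and \eqref{eq:ode} now give $S=e^{-rT}(v(X)-p(1-\lambda)X)$. Since $\nu$ has full support in the band, Theorem \ref{thm:main}(iii) shows that attainability is equivalent to
\[
p(1-\lambda)\le v'\le p\quad\text{and}\quad v(x)\ge p(1-\lambda)x\quad\text{on }[x_b,x_s].
\]
These conditions imply \eqref{eq:fit}. Conversely, $w=xv''$ satisfies
\[
\tfrac12\gamma^2x^2w''+(\delta+\gamma^2)xw'-(r-\delta)w=\alpha(1-\alpha)c\rho x^{\alpha-1}>0,
\]
so it has no nonnegative interior maximum. The first two inequalities in \eqref{eq:fit} thus give $v''<0$ inside the band, and hence the bounds on $v'$. The third then gives the bound on $v$.

\emph{Step 3. The formulas.} For $x$ and $zx$ in the band,
\begin{equation}\label{eq:two}
\ell(z)\,xv''(x)=pc_1\rho x^{\alpha-1}D_\alpha(z)-(D_1(z)+z)\,v'(x)+zv'(zx).
\end{equation}
This is checked term by term on $v=Ax^{m_-}+A'x^{m_+}+pc_1\rho x^\alpha/\alpha$. Taking $(x,z)=(x_b,y)$ and $(x_s,1/y)$ gives the first equivalence, because $\ell(y)>0>\ell(1/y)$. The second follows from \eqref{eq:ode} at $x_b$.
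\end{proof}

\subsection{Comparison with the MFG}

The quantity $g(y)=\int(x/x_b)^{1-\alpha}\nu(dx)$ depends only on $y$, and $g(1+)=1$. Moreover, $y^{\alpha-1}g(y)$ is decreasing, being the mean of $z^{1-\alpha}$ over $[1/y,1]$ under a fixed weight. Each pair $y>1$, $\chi>0$ corresponds to exactly one band, whose price is
\begin{equation}\label{eq:rho}
\rho=\frac{a_0}{1+a_1c_1g(y)/\chi}.
\end{equation}
The MFG solution is the band with smooth fit at both ends. Write $(y_0,\chi^*)$ for its parameters.

\begin{cor}
Every attainable band has $y\le y_0$. The MFG band is attainable, and it is the only attainable band with $y=y_0$. The prices of attainable bands, each started from its own stationary law, include an interval $(\rho_1,a_0)$ with $\rho_1<\rho^*$.
\end{cor}

\begin{proof}
As $y\downarrow1$, we have $\chi_\pm(y)\to\pm\infty$. As $y\to\infty$, $\chi_+$ stays bounded and $\chi_-\to\infty$. So the two curves cross. Let $(y_0,\chi^*)$ be any crossing. Its function $v$ has smooth fit at both ends, and $v'$ is strictly decreasing. For $1<y<y_0$, apply \eqref{eq:two} to this $v$ at $(x_b,y)$ and at $(x_s,1/y)$. This gives
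\begin{equation}\label{eq:mono}
\chi_+(y)>\chi^*,\qquad y^{\alpha-1}\chi_-(y)<y_0^{\alpha-1}\chi^* .
\end{equation}
Hence $\chi_-<\chi_+$ on $(1,y_0)$. It follows that the crossing is unique and that $\chi_->\chi_+$ beyond it.

Take $\chi=\chi_+(y)$ with $y\le y_0$. Then $v''(x_b)=0$ and $v'''(x_b)\le0$. Differentiating \eqref{eq:ode} gives $\alpha c\rho x_b^{\alpha-1}\ge(r-\delta)p$, so $rv(x_b)=c\rho x_b^\alpha+\delta px_b>rpx_b$. These bands are attainable, and by \eqref{eq:rho} their prices cover $[\rho^*,a_0)$.

By continuity, the bands with $\chi=\chi_-(y)$ and $y$ slightly below $y_0$ are attainable too. By \eqref{eq:mono} they have $g(y)/\chi>g(y_0)/\chi^*$. Their prices are therefore below $\rho^*$, and they tend to $\rho^*$ as $y\uparrow y_0$.
\end{proof}

A band with $y<y_0$ is not optimal at any constant price, so the limit set is larger than the set of MFG solutions. It is also smaller than a folk theorem would predict: a band with $y>y_0$ is never attainable, however profitable it is.

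\section{Limits of the $N$-player game}\label{sec:proof}

Both halves of the proof of Theorem \ref{thm:main} use the following lemma.

\begin{lem}\label{lem:cont}
(a) For every $\epsilon>0$ there is $C_\epsilon$ such that
\[
|\price(\mu)-\price(\nu)|\le C_\epsilon d(\mu,\nu)+\epsilon\Big(1+\int y\,(\mu+\nu)(dy)\Big).
\]
(b) Let deterministic data $(X_0^n,T^n,B^n,\eta^{n,\pm})$ converge locally uniformly to continuous data $(X_0,T,B,\eta^\pm)$. Assume that all of them have the pathwise properties of a plan, except that $\eta^{n,\pm}$ may jump. Let prices $\rho^n$ with values in $[0,a_0]$ converge to $\rho$ in $L^1_{\rm loc}(dt)$. Then $x^n_t\to x_t$ for a.e.\ $t$, and $\Sigma^n\to\Sigma$ locally uniformly.
\end{lem}

\begin{proof}
(a) We have $0\le y^{1-\alpha}-(y\wedge L)^{1-\alpha}\le L^{-\alpha}y$. The function $(y\wedge L)^{1-\alpha}$ is uniformly approximated by multiples of the $\psi_l$.

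(b) The inverse clocks converge except at the countably many levels where $T$ pauses. So $x^n\to x$ a.e.\ and locally boundedly. The first part of $\Sigma^n_u$ equals $\int_0^{T^n_u}e^{-rt}\pi(\rho^n_t,x^n_t)dt$, and it converges locally uniformly. The second part is an integral of locally uniformly convergent continuous functions against locally uniformly convergent monotone functions.
\end{proof}

\subsection{Every limit is sustainable}

Fix an $\epsilon$-NE of the $N$-player game. Immediate liquidation has surplus zero, so $\E\Sigma^j_\infty\ge-\epsilon$. Thus \eqref{eq:apriori} bounds the expected discounted levels and purchases of all companies.

Let $2h$ be the smallest delay in the profile. For $l\ge0$, let $\mathcal P_l$ be generated by the initial levels and all production paths on $[0,(l-1)h]$. The controls of company $j$ on $[0,(l+1)h]$ are measurable with respect to $\mathcal P_l\vee\sigma(\omega^j)$.

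Fix a company $i$ and drop its index. Its \emph{own clock} is $t+\eta^+_t+\eta^-_t$. Let $\tau_w\le w$ be the calendar time at which this clock reaches $w$. Let $\Sigma[w]$ be the surplus at that point, with a jump at $\tau_w$ counted in proportion to the part needed to reach $w$. Let $\mathcal I_w$ be generated by $\tau_w$, $U^i$, $W_{\cdot\wedge\tau_w}$ and, on $\{lh\le\tau_w<(l+1)h\}$, by $\mathcal P_l$. A strategy with delay $h$ can use this information at time $\tau_w$.

For $0<w_1\le w_2\le w_3\le w_4$ and $b\in\R$, put $\kappa_t=\lambda p\gamma e^{-rt}x_t$ and
\begin{align*}
\mathcal E&=\exp\big\{b(W_{\tau_{w_2}}-W_{\tau_{w_1}})-\tfrac12b^2(\tau_{w_2}-\tau_{w_1})\big\},\\
F&=\mathcal E\Big(\Sigma[w_3]-b^+\int_{\tau_{w_1}}^{\tau_{w_2}}\kappa_tdt\Big)-\Sigma[w_4].
\end{align*}
The variable $|\Sigma[w]|$ is at most a constant, depending on $w$, times $(1+x_{0-})\sup_{t\le w}G_t$. So $\Sigma[w]$ and $F$ are bounded in $L^2$, uniformly in $N$ and in the profile.

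\begin{lem}\label{lem:dev}
For every $\Lambda\in\mathcal I_{w_1}$,
\[
\E[F\one_\Lambda]\le\epsilon+\E\Sigma_\infty-\E\Sigma[w_4]\le\epsilon+R\,\E e^{-r\tau_{w_4}} .
\]
\end{lem}

\begin{proof}
The company feeds a false noise $\tilde W=W+\int b_tdt$ into its equilibrium strategy. Here $b_t=0$ until $\tau_{w_1}$. On $\Lambda$, it then equals $b$ until the own clock of the simulated controls reaches $w_2$. At all other times it is zero. This defines $\tilde W$ pathwise, in three successive stages.

Let $\tilde\xi^\pm$ and $\tilde x$ be the simulated controls and level. The company actually uses
\[
d\xi^\pm_t=d\tilde\xi_t^\pm+\gamma b_t^\pm\tilde x_t\,dt .
\]
Its true level is then $\tilde x$. So all production paths are those that the equilibrium assigns to the data with $W$ replaced by $\tilde W$. By Girsanov's theorem, the law of these data has density $\one_\Lambda\mathcal E+\one_{\Lambda^c}$ with respect to the original law. The extra purchases reduce the surplus by $\int b_t^+\kappa_tdt$, and the extra sales do not enter it.

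Finally, the company sells everything and stops when the simulated own clock reaches $w_3$ on $\Lambda$, or $w_4$ on $\Lambda^c$. This strategy has expected surplus $\E[F\one_\Lambda]+\E\Sigma[w_4]$. The $\epsilon$-NE property and \eqref{eq:apriori} give the result.
\end{proof}

The limiting filtration contains the private data of other companies, which company $i$ does not see. The next lemma shows that a few rivals chosen at random tell it almost nothing.

\begin{lem}\label{lem:pivot}
Let $1\le n<N$. For each tuple $\mathbf j$ of $n$ distinct rivals, let $\phi_{\mathbf j}\in[0,1]$ be measurable with respect to $\mathcal I_{w_1}\vee\sigma(\omega^j:j\in\mathbf j)$. Then the average of $\E[F\phi_{\mathbf j}]$ over $\mathbf j$ is at most
\[
\epsilon+R\,\E e^{-r\tau_{w_4}}+\|F\|_2\,\lfloor (N-1)/n\rfloor^{-1/2}.
\]
\end{lem}

\begin{proof}
The variables $\omega^1,\dots,\omega^N$ are conditionally independent given $\mathcal P_l$. This is clear for $l=0$. To pass from $l$ to $l+1$, one conditions further on one $\mathcal P_l\vee\sigma(\omega^j)$-measurable variable for each $j$, which preserves conditional independence.

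Write $\mathcal I=\mathcal I_{w_1}$. The event $\{lh\le\tau_{w_1}<(l+1)h\}$ belongs to $\mathcal P_l\vee\sigma(\omega^i)$, and on it $\mathcal P_l\subset\mathcal I\subset\mathcal P_l\vee\sigma(\omega^i)$. So the rivals' data are conditionally independent given $\mathcal I$.

Put $F_{\mathbf j}=\E[F\mid\mathcal I,(\omega^j)_{j\in\mathbf j}]-\E[F\mid\mathcal I]$. For disjoint tuples, these are projections of $F$ onto orthogonal subspaces of $L^2$. Apply Bessel's inequality to $\lfloor(N-1)/n\rfloor$ disjoint tuples chosen at random. The average of $\|F_{\mathbf j}\|_2^2$ is then at most $\|F\|_2^2/\lfloor(N-1)/n\rfloor$. Now use $\E[F\phi_{\mathbf j}]\le\E\big[(\E[F\mid\mathcal I])^+\big]+\|F_{\mathbf j}\|_2$ and Lemma \ref{lem:dev}.
\end{proof}

We now prove (i) and the ``only if'' parts of (ii) and (iii). Take $\epsilon_N$-NEs with $\epsilon_N\to0$, and relabel the companies by an independent uniform permutation.

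\paragraph{Step 1. The limiting plan.}
Complete the graph of $t\mapsto(t,(\eta^{j,\pm}_t)_j)$ by straight segments across its jumps. Parametrize the resulting curve by
\begin{equation}\label{eq:clock}
u=t+\sum_{j}2^{-j}\arctan(\eta^{j,+}+\eta^{j,-}).
\end{equation}
This gives continuous processes $T$ and $\eta^{j,\pm}$, with $u-2\le T_u\le u$. Put $B^j=W^j_T$ and $\Gamma^N=(T,(X_0^j,B^j,\eta^{j,\pm})_j)$, with zero entries for $j>N$.

The processes $T$ and $\arctan(\eta^{j,+}+\eta^{j,-})$ are Lipschitz, uniformly in $N$. In calendar time,
\[
\eta^{j,+}_t\le e^{rt}\sup_{s\le t}(G^j_s)^{-1}\int_0^\infty e^{-rs}d\xi_s^{j,+},\qquad \eta^{j,-}_t\le x^j_{0-}+\eta_t^{j,+},
\]
and these bounds are tight. Hence $\Gamma^N$ is tight for locally uniform convergence of each coordinate. Let $\Gamma$ be a limit along a subsequence, with the usual augmentation $(\F_u)$ of its natural filtration.

Before the limit, $T_u$ is a bounded stopping time of the filtration generated by the permutation, the initial levels, the $U^j$ and the Brownian pasts. So $B^j$ and $B^jB^k-\one_{\{j=k\}}T$ are martingales, with moments bounded uniformly in $N$. They remain martingales in the limit. Thus $\Gamma$ is a plan.

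\paragraph{Step 2. Flows and payoffs.}
Let $\mu^{N,n}$ be the empirical flow of the first $n$ labels. Random sampling gives $\E\,\mathbf d(\mu^{N,n},\mu^N)\le1/(r\sqrt n)$. By Lemma \ref{lem:cont}(b), $\mu^{N,n}$ converges in law, jointly with $\Gamma^N$, to the empirical flow $\mu^{(n)}$ of the first $n$ companies in $\Gamma$. Hence $\mu^{(n)}$ is Cauchy in probability. If $\mu$ is its limit, then $(\Gamma^N,\mu^N)\to(\Gamma,\mu)$ in law. The plan is consistent with $\mu$. Also $\Law(x^1_t)=\E\mu_t$ for a.e.\ $t$, since this holds before the limit.

By Skorokhod's representation, assume almost sure convergence. Fix a label and drop it. By Lemma \ref{lem:cont}(a), \eqref{eq:apriori} and Fatou's lemma, this company's price converges to $\price(\mu)$ in $L^1(e^{-rt}dt\otimes\PP)$. So $\Sigma^N\to\Sigma$ locally uniformly in probability.

Let $\sigma_w=\inf\{u:T_u+\eta_u^++\eta_u^-\ge w\}$. Before the limit, $\tau_w=T_{\sigma_w}$ and $\Sigma[w]=\Sigma_{\sigma_w}$. Call $w>0$ \emph{good} if, in the limit, $\sigma_\cdot$ is a.s.\ continuous at $w$. All but countably many levels are good, and at these $\sigma^N_w\to\sigma_w$. We use only good levels from now on. Then $\Sigma[w]$ and $F$ converge in $L^1$ to the corresponding functionals of $\Gamma$.

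Lemma \ref{lem:dev} with $\Lambda=\emptyset$ gives
\[
\E\Sigma^N[w]-\epsilon_N\le\frac1N\sum_jJ^j-J_0\le\E\Sigma^N[w]+R\,\E e^{-r\tau_w}.
\]
Let $N\to\infty$ and then $w\to\infty$, using monotone convergence for $C$. The average payoff converges to $J_0+\E\Sigma_\infty$. This limit is at least $J_0$, so $\Sigma_\infty$ and $C_\infty$ are integrable. This proves (i).

\paragraph{Step 3. Deviations in the limit.}
Let $\phi\in[0,1]$ be a Lipschitz function of finitely many coordinates of $\Gamma^N$ stopped at $\sigma_{w_1}$. Through \eqref{eq:clock}, it depends on all companies. Dropping the terms $j>n$ from \eqref{eq:clock} shifts the parameter by at most $2^{1-n}$. By tightness, the resulting change in $\phi$ tends to zero in $L^1$ as $n\to\infty$, uniformly in $N$.

The modified $\phi$ depends only on $\mathcal I_{w_1}$ and on the private data of the other companies among the first $n$ labels. So Lemma \ref{lem:pivot} applies, conditionally on which company carries the fixed label. Letting $N\to\infty$ and then $n\to\infty$, we obtain $\E[F\phi]\le R\,\E\exp(-rT_{\sigma_{w_4}})$ in the limit. By approximation, this holds for every $\phi\in[0,1]$ measurable with respect to $\mathcal G_{w_1}=\sigma(\Gamma_{\cdot\wedge\sigma_{w_1}})$. Letting $w_4\to\infty$ gives
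\begin{equation}\label{eq:limdev}
\E\Big[\phi\,\mathcal E\Big(\Sigma_{\sigma_{w_3}}-b^+\int_{\sigma_{w_1}}^{\sigma_{w_2}}\kappa\,dT\Big)\Big]\le\E[\phi\,\Sigma_\infty].
\end{equation}

\paragraph{Step 4. The two constraints.}
Take an unbounded grid $g_1<g_2<\cdots$ of good levels. For $u\ge0$, let $\bar u$ be the first $\sigma_{g_l}$ strictly greater than $u$. Between $u$ and $\bar u$ the own clock advances by at most the mesh. So $\Sigma_{\bar u}\to\Sigma_u$ and $T_{\bar u}\to T_u$ as the mesh tends to zero. For $\Lambda\in\F_u$, the event $\Lambda\cap\{u<\sigma_w\}$ belongs to $\mathcal G_w$ up to a null set.

In \eqref{eq:limdev} take $b=0$, $w_1=w_2=w_3=g_l$ and $\phi=\one_{\Lambda\cap\{\bar u=\sigma_{g_l}\}}$. Sum over $l$ and refine the grid. Since $|\Sigma|\le R+C_\infty$, we get $\E[\one_\Lambda(\Sigma_\infty-\Sigma_u)]\ge0$. This is \eqref{P}.

By \eqref{eq:energy} and the Kunita--Watanabe decomposition, $d\langle S,B\rangle=Z\,dT$ with $Z$ predictable and $\E\int Z^2dT<\infty$. Let $w_3\to\infty$ in \eqref{eq:limdev}, divide by $|b|$, and let $b\to0$ from each side. Since $(\mathcal E-1)/b\to B_{\sigma_{w_2}}-B_{\sigma_{w_1}}$ in $L^2$,
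\[
0\le\E\Big[\phi\int_{\sigma_{w_1}}^{\sigma_{w_2}}Z\,dT\Big]\le\E\Big[\phi\int_{\sigma_{w_1}}^{\sigma_{w_2}}\kappa\,dT\Big].
\]
For $u<u'$ and $\Lambda\in\F_u$, take $(w_1,w_2)=(g_l,g_{l+1})$ and $\phi=\one_{\Lambda\cap\{u<\sigma_{g_l}\le u'\}}$. Summing over $l$ and refining the grid gives
\[
0\le\E\Big[\one_\Lambda\int_u^{u'}Z\,dT\Big]\le\E\Big[\one_\Lambda\int_u^{u'}\kappa\,dT\Big].
\]
Hence $0\le Z\le\kappa$ almost everywhere for $dT\otimes\PP$, which is \eqref{I}.

This proves necessity in (ii). If $\mu$ is deterministic, company $1$ alone gives the plan required in (iii). \qed

\subsection{Every sustainable plan is a limit}

The idea is to turn the plan into a rule that rivals can audit. Companies $1,\dots,N-1$ follow the rule, and company $N$ draws the lotteries that it needs. Secret trades cannot be detected, so the audit keeps an account under which they do not pay.

Take a sustainable plan as in (ii), or independent copies of a sustainable plan as in (iii). Below, $i$ and $j$ range over $1,\dots,N-1$. For any levels of these companies, let $\hat\rho^i$ be the price that company $i$ would receive if company $N$ had level zero. For the levels of the plan, put
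\[
e_N=\max_i\int_0^\infty e^{-rt}|\hat\rho^i_t-\price(\mu_t)|\,dt .
\]
By \eqref{P} and \eqref{eq:apriori}, the expected discounted levels are uniformly bounded. Consistency, or the law of large numbers in case (iii), and Lemma \ref{lem:cont}(a) give $\E e_N\to0$. Choose $\epsilon=\epsilon(N)\to0$ such that
\begin{equation}\label{eq:eps}
\PP\big(ca_0^\alpha e_N^{1-\alpha}\ge\epsilon/2\big)<\epsilon,
\end{equation}
and put $H=1/\epsilon$. Fix a large $N$. The construction has parameters $K_1,\beta,K_2,n$, which will be chosen in this order.

\paragraph{Step 1. Passing to calendar time.}
Let $\sigma$ be the first time at which $T+\sum_i(\eta^{i,+}+\eta^{i,-})$ reaches $K_1$. Add independent Brownian motions $\tilde B^i$ to the space. For $\beta\in(0,1)$, let $u(t)$ be the inverse of $u\mapsto T_u+\beta u$. By L\'evy's theorem, the processes
\[
W^i_t=(B^i+\sqrt\beta\,\tilde B^i)_{u(t)}
\]
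are independent Brownian motions in the filtration $(\F_{u(t)})$. From now on, $G^i_t$ is built from $W^i$. Put $\eta^{i,\pm}(t)=(1-\beta)\eta^{i,\pm}_{u(t)\wedge\sigma}$, so that $X^i_0+\eta^{i,+}(t)-\eta^{i,-}(t)\ge\beta X_0^i>0$.

Write $\Sigma^i(t)$ and $S^i(t)$ for the values of $\Sigma^i$ and $S^i$ at $u(t)\wedge\sigma$. The Kunita--Watanabe decomposition reads
\begin{equation}\label{eq:KW}
\Sigma^i(t)+S^i(t)=S^i_0+\sum_j\int_0^tZ^{ij}dW^j+L^i_t,
\end{equation}
where $L^i$ is a square-integrable martingale orthogonal to every $W^j$. By \eqref{I}, $Z^{ii}_t=\vartheta^i_t\kappa^i_{u(t)}$. Here $\vartheta^i$ is the time change of $\theta^i\one_{[0,\sigma]}\,dT/d(T+\beta u)$, and so takes values in $[0,1]$.

In case (iii), perform this step for the single company and then take independent copies with the product filtration. The same formulas hold, with one $\sigma$ and one $u(t)$ for each copy.

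\paragraph{Step 2. The rule and the audit.}
Let $\Delta=H/n$ and $t_k=k\Delta$. Put $y^i_0=X^i_0$ and
\[
y^i_{2l+1}=X_0^i+\eta^{i,+}(t_{2l})-\eta^{i,-}(t_{2l-2}),\qquad y^i_{2l+2}=X_0^i+\eta^{i,+}(t_{2l})-\eta^{i,-}(t_{2l}),
\]
with $\eta^{i,-}(t_{-2})=0$. These numbers are positive, and $y^i_{k+1}$ is known at time $t_k$. The \emph{prescribed levels} are $\bar x^i_t=G^i_ty^i_k$ on $[t_k,t_{k+1})$. Purchases occur at odd dates and sales at even dates, so both are visible as jumps.

Let $[Z]_k$ denote the average of a process $Z$ over $[t_{k-1},t_k]$, with $[Z]_0=0$. Write $S^i_k=S^i(t_k)$. The \emph{message} at date $k$ is
\[
z_k=\big(y^i_{k+1},\,S^i_k,\,[\vartheta^i]_k,\,L^i_{t_k},\,([Z^{ij}]_k)_j\big)_i\ \in\ \big((0,\infty)\times[0,R]\times[0,1]\times\R^N\big)^{N-1}.
\]
The \emph{report} $\mathsf w^j_k$ is the path $(W^j_{t_{k-1}+s}-W^j_{t_{k-1}})_{s\le\Delta}$. It can be read from the production path:
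\begin{equation}\label{eq:report}
\gamma\mathsf w^j_k(s)=\log\big(x^j_{t_{k-1}+s}/x^j_{t_{k-1}}\big)-(\delta-\gamma^2/2)s,
\end{equation}
with a left limit at $s=\Delta$.

The \emph{history} $\mathcal H_k$ consists of the initial levels, the reports up to date $k$, and the messages before date $k$. Represent the conditional law of $z_k$ given $\mathcal H_k$ as the law of $f_k(\mathcal H_k,U)$, where $U$ is uniform and $f_k$ is a Borel map into the message space, defined for \emph{every} history. Let $\bar S^i_k$ be the integral over $U$ of the $S^i$-coordinate of $f_k(\mathcal H_k,U)$.

For any production paths and messages for which \eqref{eq:report} makes sense, define
\begin{align*}
\Pi^i_k&=\int_0^{t_k}e^{-rt}\pi(\hat\rho^i_t,x^i_t)\,dt-\lambda p\sum_{l\le k}e^{-rt_l}(x^i_{t_l}-x^i_{t_l-})^+,\\
I^i_k&=\sum_{l=1}^k\Big(\lambda p\,[\vartheta^i]_{l-1}e^{-rt_l}\big(x^i_{t_l-}-e^{\delta\Delta}x^i_{t_{l-1}}\big)+\sum_{j\ne i}\zeta^{ij}_{l-1}\mathsf w^j_l(\Delta)\Big),\\
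O^i_k&=\sum_{l=1}^k(S^i_l-\bar S^i_l),\qquad\qquad \Theta^i_k=\Pi^i_k+S^i_k-S^i_0-I^i_k-O^i_k .
\end{align*}
Here $\zeta^{ij}_l$ is $[Z^{ij}]_l$ truncated to $[-K_2,K_2]$. Thus $\Pi$ is the visible surplus, $I$ is the allowance for reported shocks, $O$ is the gain from lotteries, and $\Theta$ is the unexplained excess. The term $S^i_k$ cancels in $\Theta^i_k$, so $\Theta^i_k$ does not depend on $z_k$.

Company $i$ \emph{passes the audit} at date $k\le n-1$ if:
\begin{enumerate}[label=(A\arabic*),nosep]
\item $x^i$ is continuous and positive on $[t_{k-1},t_k)$, and $x^i_{t_k}=x^i_{t_k-}y^i_k/y^i_{k-1}>0$ (for $k=0$, the requirement is $x^i_0=x^i_{0-}$);
\item $x^i_{t_k}\le K_2$;
\item $\Theta^i_k\le\epsilon\big(1+\int_0^{t_k}e^{-rt}x^i_tdt\big)$.
\end{enumerate}

\begin{lem}\label{lem:audit}
The parameters can be chosen so that the following hold, where $o(1)$ refers to $N\to\infty$ and is uniform in $i$.
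\begin{enumerate}[label=(\alph*),nosep]
\item The prescribed levels pass all audits with probability at least $1-2\epsilon$.
\item For the prescribed levels, $\E\Pi^i_n\ge\E S^i_0-o(1)$ and $\E\int_0^He^{-rt}\bar x^i_tdt=O(1)$.
\item $\E\int_0^He^{-rt}d\big(\frac1{N-1}\sum_i\delta_{\bar x^i_t},\mu_t\big)dt=o(1)$.
\item $\Delta\le\epsilon$ and $K_2\,\E\max_{l\le n}\mathsf d_l\le\epsilon$, where
\[
\mathsf d_l=\sum_j\Big(\lambda p\,\big|G^j_{t_l}/G^j_{t_{l-1}}-e^{\delta\Delta}\big|+\big|W^j_{t_l}-W^j_{t_{l-1}}\big|\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
With $N$ fixed, take the iterated limit $n\to\infty$, then $K_2\to\infty$, then $\beta\to0$, then $K_1\to\infty$. Call a quantity \emph{negligible} if it tends to zero in probability in this limit.

Let $u^*=\inf\{u:T_u\ge H\}$. Then $u(H)\uparrow u^*$ as $\beta\to0$, and $\PP(\sigma>u^*)\to1$ as $K_1\to\infty$. Let $\bar\Sigma^i$ be the surplus of $\bar x^i$ at the plan's price $\price(\mu)$. Apply Lemma \ref{lem:cont}(b), first as $n\to\infty$ in calendar time and then as $\beta\to0$ in operational time. It shows that
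\begin{equation}\label{eq:neg}
\sup_{t\le H}|\bar\Sigma^i_t-\Sigma^i(t)|\qquad\text{and}\qquad\int_0^H|\bar x^i_t-x^i_t|\wedge1\,dt
\end{equation}
are negligible. This gives (c). If $\bar e$ is defined like $e_N$, but for the prescribed levels on $[0,H]$, then $(\bar e-e_N)^+$ is negligible too.

For the prescribed levels,
\[
\bar x^i_{t_l-}-e^{\delta\Delta}\bar x^i_{t_{l-1}}=\int_{t_{l-1}}^{t_l}e^{\delta(t_l-s)}\gamma\bar x^i_s\,dW^i_s .
\]
So $I^i$ is a sum of stochastic integrals. Lagged averages converge in $L^2(dt)$. Also, before the stopping time $\sigma$, the difference $e^{-rt}\bar x^i_t-(e^{-rT}X^i)_{u(t)}$ is uniformly negligible. Hence the $L^2([0,H])$ distances between the integrands and the $Z^{ij}$ are negligible. So is $\max_k|I^i_k-\sum_j\int_0^{t_k}Z^{ij}dW^j|$.

Next consider the lotteries. By It\^o's representation theorem, a bounded function of the date-$k$ reports is a constant plus a stochastic integral over $[t_{k-1},t_k]$. Orthogonality then gives $\E[L^i_{t_k}-L^i_{t_{k-1}}\mid\mathcal H_k]=0$. By \eqref{eq:KW},
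\[
S^i_k-\bar S^i_k-(L^i_{t_k}-L^i_{t_{k-1}})=Y_k-\E[Y_k\mid\mathcal H_k],
\]
where
\[
Y_k=\Sigma^i(t_{k-1})-\Sigma^i(t_k)+\sum_j\int_{t_{k-1}}^{t_k}\big(Z^{ij}-[Z^{ij}]_{k-1}\big)dW^j .
\]
The left side is $\mathcal H_{k+1}$-measurable, so these are martingale differences. The process $\Sigma^i(\cdot)$ is continuous, and by \eqref{eq:energy} its total variation is square integrable. Hence $\sum_k\E Y_k^2\to0$ as $n\to\infty$. By Doob's inequality, $\max_k|O^i_k-L^i_{t_k}|$ is negligible.

Together with \eqref{eq:KW} and \eqref{eq:neg}, these estimates show that $\max_k|\Theta^i_k-(\Pi^i_k-\bar\Sigma^i_{t_k})|$ is negligible. H\"older's inequality gives
\begin{equation}\label{eq:holder}
|\Pi^i_k-\bar\Sigma^i_{t_k}|\le ca_0^\alpha\,\bar e^{\,1-\alpha}\Big(\int_0^{t_k}e^{-rt}\bar x^i_tdt\Big)^\alpha .
\end{equation}
By \eqref{eq:eps}, the probability that (A3) ever fails is at most $\epsilon$ in the iterated limit. Condition (A1) always holds. The probability that (A2) fails tends to zero as $K_2\to\infty$, because $\bar x^i\le(X_0^i+K_1)\sup_{t\le H}G^i_t$. This gives (a).

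For fixed $K_1$, $|\bar\Sigma^i_H|$ is at most a constant times $(1+X^i_0)\sup_{t\le H}G^i_t$, which gives uniform integrability in $n$ and $\beta$. After these two limits, the surplus is dominated for all $K_1$ by the following functional of the original plan:
\[
R+\int_0^\infty e^{-rT}G^i\big[c_0(X^i_0+\eta^{i,+})\,dT+\lambda p\,d\eta^{i,+}\big].
\]
It is integrable by \eqref{eq:fubini} and \eqref{eq:apriori}. Hence $\E\bar\Sigma^i_H\to\E\Sigma^i_{u^*}\ge\E S^i_0-Re^{-rH}$. Now \eqref{eq:apriori} gives the moment bound in (b). Taking expectations in \eqref{eq:holder} and using $\E e_N\to0$ gives the rest of (b).

Finally, $\E\max_l\mathsf d_l\le(n\,\E\mathsf d_1^4)^{1/4}\to0$ as $n\to\infty$, which gives (d).
\end{proof}

\paragraph{Step 3. The strategies.}
Company $N$ passes the audit at date $k$ if $x^N\le\epsilon$ on $[0,t_k]$. Let $k^*$ be the first date at which some company fails, and put $k^*=n-1$ if there is none. Condition (A3) is evaluated only if all companies $i<N$ satisfy (A1).

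\begin{itemize}
\item Company $N$ splits $U^N$ into independent uniform variables $U_0,\dots,U_{n-1}$. At each date $k\le k^*$ it moves to the level $\epsilon U_k/n$. At other times before $t_{k^*+1}$, it sells only what is needed to stay at or below $\epsilon$.
\item At each date $k<k^*$, the reports are read from \eqref{eq:report}. The message is defined to be $z_k=f_k\big(\mathcal H_k,\,1\wedge(nx^N_{t_k}/\epsilon)\big)$. The same formula defines $z_0$ when $k^*=0$.
\item Company $i<N$ multiplies its level by $y^i_k/y^i_{k-1}$ at each date $1\le k\le k^*$. It does nothing else before $t_{k^*+1}$.
\item At time $t_{k^*+1}$, every company moves to the level $(a_0/a_1)^{1/(1-\alpha)}$ and reflects upward there forever.
\end{itemize}

These are strategies with delay $\Delta$. From $t_{k^*+1}$ on, a company whose rivals follow them receives the price zero. Since $r>\max(\delta,0)$, the last phase costs a company that follows them at most a fixed constant times $\E e^{-rt_{k^*+1}}$ in expected surplus.

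Suppose all companies follow these strategies, and continue the first three rules up to time $H$ while ignoring the audits. Each report is independent of the earlier reports and messages. So, by induction on $k$, the levels of companies $i<N$ and the messages have the joint law of Step 2. By Lemma \ref{lem:audit}(a), actual play agrees with this continuation on $[0,H)$ with probability at least $1-2\epsilon$. Lemma \ref{lem:audit}(c) then gives $\Law(\mu^N)\to\Law(\mu)$.

A failed audit forfeits at most $R$ of the continuation's surplus. The last phase costs $O(e^{-rH}+\epsilon)$ in expectation. Before it, company $N$ lowers the price by at most $a_1\epsilon^{1-\alpha}$ and buys at most $\epsilon$ in total. By Lemma \ref{lem:audit}(b), the expected surpluses therefore satisfy
\begin{equation}\label{eq:lower}
J^i-J_0\ge\E S^i_0-o(1)\quad(i<N),\qquad J^N-J_0\ge-o(1).
\end{equation}

\paragraph{Step 4. Deviations.}
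If company $N$ deviates, its level is still at most $\epsilon$ up to $t_{k^*-1}$. Its surplus is therefore at most $ca_0\epsilon^\alpha/r+2\bar\pi\Delta=o(1)$.

Now let a company $i<N$ use any strategy, and drop its index. We claim that its surplus satisfies
\begin{equation}\label{eq:upper}
\E\Sigma_\infty\le\E S_0+O(\epsilon).
\end{equation}
The law of $S_0\ge0$ is unaffected by the deviation, since $S_0$ depends only on the initial levels and $U_0$. So we may assume $\E\Sigma_\infty\ge0$, and then $\E\int e^{-rt}x_tdt\le2R/c_0$ by \eqref{eq:apriori}. Let
\[
\Xi=\lambda p\sum_{l=1}^n\int_{(t_{l-1},t_l)}e^{-rt}d\xi^+_t
\]
be the cost of secret purchases. It is integrable, again by \eqref{eq:apriori}. Give the value zero to quantities with index $-1$.

The true price is at most $\hat\rho$, and it vanishes from $t_{k^*+1}$ on. Hence
\[
\Sigma_\infty\le\Pi_{k^*-1}+2\bar\pi\Delta-\Xi .
\]
If $k^*\ge1$, the audit at date $k^*-1$ was passed, and $S_{k^*-1}\ge0$. In all cases, therefore,
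\begin{equation}\label{eq:path}
\Sigma_\infty\le S_0+O_{k^*-1}+(I_{k^*-1}-\Xi)+\epsilon\Big(1+\int_0^\infty e^{-rt}x_tdt\Big)+2\bar\pi\Delta .
\end{equation}

The deviator has a positive delay, so its path on $[0,t_l]$ does not depend on $U_l$. The audit at date $l$ does not use $z_l$, and company $N$ always passes. Thus $U_l$ is independent of the event $\{l<k^*\}$ and of the history $\mathcal H_l$ on that event. By the definition of $\bar S_l$,
\[
\E O_{k^*-1}=\sum_{l\ge1}\E\big[\one_{\{l<k^*\}}(S_l-\bar S_l)\big]=0 .
\]

It remains to bound $I$. In terms of the deviator's true noise,
\[
x_{t_l-}-e^{\delta\Delta}x_{t_{l-1}}\le x_{t_{l-1}}\Big(\frac{G_{t_l}}{G_{t_{l-1}}}-e^{\delta\Delta}\Big)+\int_{(t_{l-1},t_l)}\frac{G_{t_l}}{G_s}\,d\xi^+_s .
\]
The rivals' reports are truthful and $[\vartheta]_{l-1}\in[0,1]$. So
\[
I_{k^*-1}\le\sum_{l=1}^n\mathsf m_l+\max_l|\mathsf m_l|+\lambda p\sum_{l=1}^n e^{-rt_l}\int_{(t_{l-1},t_l)}\frac{G_{t_l}}{G_s}\,d\xi^+_s,
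\]
where
\[
\mathsf m_l=\one_{\{l\le k^*\}}\Big[\lambda p\,[\vartheta]_{l-1}e^{-rt_l}x_{t_{l-1}}\Big(\frac{G_{t_l}}{G_{t_{l-1}}}-e^{\delta\Delta}\Big)+\sum_{j\ne i}\zeta^{ij}_{l-1}\big(W^j_{t_l}-W^j_{t_{l-1}}\big)\Big].
\]
The maximum accounts for the extra term $l=k^*$.

The indicator and the coefficients in $\mathsf m_l$ are known at time $t_{l-1}$, so $\E\mathsf m_l=0$. By (A2), $|\mathsf m_l|\le K_2\mathsf d_l$, so $\E\max_l|\mathsf m_l|\le\epsilon$ by Lemma \ref{lem:audit}(d). Given the past at time $s$, the conditional mean of $e^{-rt_l}G_{t_l}/G_s$ is $e^{-rt_l+\delta(t_l-s)}\le e^{-rs}$. So the last sum has expectation at most $\E\Xi$. Therefore $\E[I_{k^*-1}-\Xi]\le\epsilon$, and \eqref{eq:path} gives \eqref{eq:upper}.

By \eqref{eq:lower} and these upper bounds, the profile is an $o(1)$-NE. The bound \eqref{eq:upper} applies also to the profile itself, and $J_0+\E S_0^i=J$. So the average payoff tends to $J$. The construction works for every large $N$. This completes the proof of Theorem \ref{thm:main}. \qed

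\section{Conclusion and remarks}

This paper identifies all limits of closed-loop $\epsilon$-NEs, in strategies with delay, for the partially reversible investment game with a spot price. In the limit, optimality is replaced by a participation constraint and a gradient constraint. Only two kinds of deviation matter: leaving the market, and trading secretly while blaming the noise.

The theorem concerns approximate Nash equilibria, as do the results in \cite{CG,Lacker20}. Its necessary conditions apply in particular to exact equilibria and to any refinement within this class of strategies. The converse uses a permanent price war, which need not be credible. We do not determine which sustainable plans are limits of exact or of subgame-perfect equilibria.

The proof also uses that rivals can drive the price to zero, which makes the outside option explicit. For other revenue functions, one expects the liquidation value in \eqref{eq:intro} to be replaced by the value of a zero-sum singular control game. That extension is left open.

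\end{document}
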